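# Stability Margins of Non-Minimal Modes in Multi-Output Data-Driven Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven control of linear time-invariant systems often rests on an autoregressive with exogenous inputs (ARX) model, fitted by the Moore–Penrose inverse of a data matrix. Besides the $n$ poles of the system, a model with $p$ outputs and horizon $N$ has $pN-n$ non-minimal modes. Lee et al. proved stability of the extra modes of each output when the outputs are fitted separately, and left open the predictor that uses all outputs jointly. This note settles the joint case for noise-free data satisfying the standard rank condition, at any horizon no shorter than the lag. Whether or not the system is stable or controllable, every non-minimal mode has modulus at most $\min\{\cos(\pi/(N+1)),\,(n/(n+2))^{1/(2N)}\}$. The first bound is attained, and the second has the optimal order in $N$. As $N$ grows, the largest modulus converges to the spectral radius of a steady-state Kalman filter of the system. The extended state-space model of the joint predictor is stabilizable exactly when the system is, a property that separate fitting can lose.

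**Index Terms:** Data-driven control, system identification, multivariable systems, Kalman filtering.

## I. Introduction

Sufficiently rich input-output data span all finite trajectories of a linear time-invariant system [1]. Future outputs can then be computed from data matrices alone [2], which is the basis of predictive control [3] and feedback design [4] from data. Applied recursively, such a predictor is an ARX model. The model is usually of higher order than the system, and its excess poles are called *non-minimal modes*.

These modes do not affect exact predictions, but they are uncontrollable in the state-space form of the model. A single unstable one therefore makes that model unstabilizable. Common remedies are to restrict the system and the horizon so that no such mode occurs, as in [4], or to remove redundant coordinates from the data, as in [5].

Lee, Jo, Shim, Dörfler, and Kim [6, Theorem 1] showed that the Moore–Penrose inverse places the non-minimal modes of a single-output model strictly inside the unit circle. They handle several outputs by fitting each one separately, assume that the horizon is at least the system order, and give no stability margin. The predictor that uses all past outputs jointly is posed as an open direction in their conclusions. A related multivariable result is that of Breukelman et al. [7]. It concerns a constrained least-squares estimator of unknown inputs, which is stable exactly when the invariant zeros are.

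The question also has precedents in linear prediction. For scalar sums of exponentials, Kumaresan [8] proved that the extraneous roots of the minimum-norm predictor are stable. Usevich [9] studied these roots as zeros of orthogonal polynomials, whose asymptotic theory [10] describes long horizons in the scalar case. Stability of multichannel Yule–Walker predictors goes back to Whittle [11]. Delsarte, Genin, and Kamp [12] obtained stability margins for windowed linear prediction, including the multichannel case, from the numerical range of a shift. Our cosine bound uses their idea.

We prove that the joint predictor has stable non-minimal modes, for noise-free data satisfying the rank condition of [6] and every horizon $N$ no shorter than the lag. The modes are at distance at least of order $1/N^2$ from the unit circle. By a different argument, the distance is also at least of order $1/(nN)$, where $n$ is the system order. Neither bound depends on the system matrices or on the numbers of inputs and outputs. We further show that the modes depend on the system only through a Kalman filter, and that their largest modulus tends to the spectral radius of this filter. For one output this limit can be deduced from the scalar theory by spectral factorization; the proof here covers any number of outputs.

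Section II fixes the setting, and Section III explains why separate fitting is insufficient for control. Section IV proves the stability bounds and their consequences. Section V treats long horizons, and Section VI closes the note.

*Notations:* The symbols $X^*$, $X^\dagger$, $\rho(X)$, $\|X\|$, and $\|X\|_{\rm F}$ denote the conjugate transpose, Moore–Penrose inverse, spectral radius, spectral norm, and Frobenius norm. An empty matrix has spectral radius zero. Vertical stacking is written $\operatorname{col}$, and $(\sigma w)(t):=w(t+1)$. For polynomials $v=\sum_kv_kz^k$ and $v'=\sum_kv'_kz^k$ whose coefficients are complex scalars or rows,
$$\langle v,v'\rangle:=\sum_kv_k(v_k')^*=\frac1{2\pi}\int_0^{2\pi}v(e^{\mathrm i\omega})v'(e^{\mathrm i\omega})^*\,d\omega,\qquad\|v\|^2:=\langle v,v\rangle .$$

## II. Problem Setup and Preliminaries

The unknown system is
$$x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t),\tag{1}$$
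with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, and $y(t)\in\mathbb R^p$. Here $n,p\ge1$, and $m=0$ is allowed. Since only inputs and outputs matter, $(C,A)$ is taken to be observable. Neither stability nor controllability is assumed. The *lag* $l\le n$ is the least $k$ for which $\mathcal O_k:=\operatorname{col}(C,CA,\dots,CA^{k-1})$ has rank $n$.

Put $w:=\operatorname{col}(u,y)$ and $q:=m+p$. Let $\mathcal B$ be the set of trajectories $w$ of (1), and let $\mathcal B_k\subseteq\mathbb R^{qk}$ consist of their restrictions to $k$ consecutive times. Then $\dim\mathcal B_k=mk+\operatorname{rank}\mathcal O_k$.

For a horizon $N\ge1$, the data form a matrix $\operatorname{col}(W_{\rm p},U_{\rm f},Y_{\rm f})$ with columns in $\mathcal B_{N+1}$. Its blocks have $qN$, $m$, and $p$ rows. Up to the order of rows, $\mathrm H:=\operatorname{col}(W_{\rm p},U_{\rm f})$ is the data matrix of [6].

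**Assumption 1.** The data are noise-free and
$$\operatorname{rank}\mathrm H=m(N+1)+n.\tag{2}$$

Since $\operatorname{im}\mathrm H\subseteq\mathcal B_N\times\mathbb R^m$, condition (2) holds exactly when $N\ge l$ and $\operatorname{im}\mathrm H=\mathcal B_N\times\mathbb R^m$. We do not impose the further condition $N\ge n$ of [6].

For $N\ge l$, the window $\chi(t):=\operatorname{col}(w(t-N),\dots,w(t-1))$ determines $x(t)$ linearly. Hence there are matrices such that every trajectory satisfies
$$y(t)=\mathbf C\chi(t)+\mathbf Du(t)=:\sum_{k=0}^{N-1}\alpha_ky(t-N+k)+\sum_{k=0}^N\beta_ku(t-N+k).\tag{3}$$
We call any such $[\mathbf C,\mathbf D]$ an *exact predictor*. Under Assumption 1, the exact predictors are the solutions of $Y_{\rm f}=[\mathbf C,\mathbf D]\mathrm H$. Define
$$\alpha(z):=z^NI_p-\sum_{k=0}^{N-1}\alpha_kz^k,\qquad\beta(z):=\sum_{k=0}^N\beta_kz^k .$$

Let $S\operatorname{col}(w_0,\dots,w_{N-1}):=\operatorname{col}(w_1,\dots,w_{N-1},0)$, and let $E_u$ and $E_y$ insert an input and an output into the last block. The *extended state-space representation* of (3) is
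$$\chi(t+1)=\mathbf A\chi(t)+\mathbf Bu(t),\qquad\mathbf A:=S+E_y\mathbf C,\quad\mathbf B:=E_u+E_y\mathbf D.\tag{4}$$
Finally, let the $pN-n$ columns of $Z$ be a real orthonormal basis of $\mathcal B_N^\perp$.

**Proposition 1.** *Let $N\ge l$. For any exact predictor, $T:=Z^\top\mathbf AZ$ satisfies*
$$Z^\top\mathbf A=TZ^\top,\qquad Z^\top\mathbf B=0,\tag{5}$$
$$\det\alpha(z)=\det(zI-T)\det(zI-A),\qquad\beta(z)=\alpha(z)\big(C(zI-A)^{-1}B+D\big).\tag{6}$$
*Moreover, $(\mathbf A,\mathbf B)$ is stabilizable if and only if $(A,B)$ is stabilizable and $\rho(T)<1$.*

*Proof.* By exactness, (4) maps a window of a trajectory to the next window, for any input. Thus $\mathbf A\mathcal B_N+\operatorname{im}\mathbf B\subseteq\mathcal B_N$, which gives (5). In the coordinates $(x(t-N),u(t-N),\dots,u(t-1))$ on $\mathcal B_N$, the restriction of (4) is the system (1) preceded by an $N$-step input delay. Therefore
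$$\det(zI-\mathbf A)=z^{mN}\det(zI-A)\det(zI-T).$$
Sorting $\chi$ into outputs and inputs also makes $\mathbf A$ block triangular. Its diagonal blocks are the companion matrix of $\alpha$ and a nilpotent matrix of size $mN$. Hence $\det(zI-\mathbf A)=z^{mN}\det\alpha(z)$, proving the first identity in (6). For the second, insert the complex trajectory $u(t)=z^tu_0$, $x(t)=z^t(zI-A)^{-1}Bu_0$ into (3).

By (5), feedback changes only the diagonal block acting on $\mathcal B_N$ and leaves $T$ fixed. By the Hautus test, an input delay does not affect stabilizability. The last claim follows. ∎

The eigenvalues of $T$ are the *non-minimal modes* of (3). For $p=1$, this agrees with the definition in [6].

## III. Motivation

The construction of [6] predicts each $y_i$ from the inputs and the past of $y_i$ alone. It yields an exact predictor with diagonal $\alpha(z)$. The $i$-th entry is $\mathsf C_i^\star(z)\mathsf D_i(z)$, where $\mathsf D_i$ is the characteristic polynomial of the part of (1) observable from $y_i$. Theorem 1 of [6] states that each $\mathsf C_i^\star$ is Schur stable.

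However, a pole seen by several outputs appears in several of the $\mathsf D_i$. If a simple unstable eigenvalue of $A$ is observable from two outputs, it is a multiple root of $\det\alpha$. By Proposition 1 it is then an eigenvalue of $T$, and (4) is not stabilizable at any horizon. This is consistent with [6], which asserts stabilizability only for $p=1$.

We therefore study the *joint predictor*
$$[\mathbf C,\mathbf D]=Y_{\rm f}\mathrm H^\dagger,\tag{7}$$
which, under Assumption 1, is the exact predictor of least Frobenius norm.

### A. Example

Take $x(t+1)=2x(t)+u(t)$, $y_1=y_2=x$, and $N=1$. Separate fitting gives
$$y_i(t)=2y_i(t-1)+u(t-1).$$
In this model, $y_1-y_2$ doubles at every step, whatever the input. The joint predictor is
$$y_i(t)=y_1(t-1)+y_2(t-1)+u(t-1).$$
It has $\det\alpha(z)=z(z-2)$, so its only non-minimal mode is $0$.

## IV. Main Results

We first express the non-minimal modes of (7) through an orthogonality condition. We use it to bound the modes of autonomous systems, and then reduce every system to an autonomous one of the same order.

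Let $\mathcal M_k$ be the space of polynomials $v$ of degree less than $k$, with coefficients in $\mathbb C^{1\times q}$, such that $v(\sigma)w=0$ for all $w\in\mathcal B$. Note that $z\mathcal M_k\subseteq\mathcal M_{k+1}$. We identify $v\in\mathcal M_N$ with the row $[v_0,\dots,v_{N-1}]$. By time invariance, $\mathcal M_N$ consists of the rows that vanish on $\mathcal B_N$. Thus the rows $\zeta_i$ of $Z^\top$ form an orthonormal basis of $\mathcal M_N$.

**Lemma 1.** *Under Assumption 1, the matrix $T$ of the joint predictor is*
$$T_N:=Z^\top SZ=\big[\langle z\zeta_i,\zeta_j\rangle\big]_{i,j}.$$
*A number $\lambda$ is an eigenvalue of $T_N$ if and only if*
$$(z-\lambda)v\perp\mathcal M_N\quad\text{for some nonzero }v\in\mathcal M_N.\tag{8}$$
*Furthermore, $\|T_N\|\le1$, and $|\xi T_N\xi^*|\le\cos\frac\pi{N+1}$ for every complex unit row $\xi$.*

*Proof.* The matrix $\mathrm H^\dagger$ vanishes on $(\operatorname{im}\mathrm H)^\perp=\mathcal B_N^\perp\times\{0\}$. Hence $\mathbf CZ=0$ and $T=Z^\top SZ$. The row $vS$ represents $zv$ with its $z^N$ term removed, and that term is orthogonal to $\mathcal M_N$. This gives the entries of $T_N$. With $v=\xi Z^\top$, it also shows that $\xi T_N=\lambda\xi$ is equivalent to the orthogonality in (8).

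We have $\|T_N\|\le\|S\|\le1$. If $\|\xi\|=1$, then $\|v\|=1$ and
$$|\xi T_N\xi^*|=|\langle zv,v\rangle|\le\sum_{k=1}^{N-1}\|v_{k-1}\|\,\|v_k\|\le\cos\frac\pi{N+1}.$$
The last step holds because the $N\times N$ tridiagonal matrix with zero diagonal and off-diagonal entries $1/2$ has eigenvalues $\cos(j\pi/(N+1))$, $1\le j\le N$. ∎

In particular, the modes depend only on the system and on $N$. For $N\ge l$, we write $\rho_N:=\rho(T_N)$.

### A. Autonomous Case

Let $m=0$. A polynomial $v$ annihilates $\mathcal B$ if and only if $\sum_kv_kCA^k=0$. In that case,
$$v(z)C(zI-A)^{-1}=\sum_kv_kC(z^kI-A^k)(zI-A)^{-1}=\sum_{j\ge1}z^{j-1}\sum_{k\ge0}v_{k+j}CA^k,\tag{9}$$
which is a polynomial of lower degree than $v$.

The next lemma brings in the system order. Its constant is independent of $N$ and $p$.

**Lemma 2.** *Let $m=0$ and $N\ge l$. If $f\in\mathcal M_{N+1}$ is orthogonal to $\mathcal M_N$, then*
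$$\|sf\|^2\le(n+1)\|s\|^2\|f\|^2$$
*for every scalar polynomial $s$ of degree less than $N$.*

*Proof.* The Hermitian form $s\mapsto\|sf\|^2$ is positive semidefinite on an $N$-dimensional space. Its trace is $N\|f\|^2$, since $\|z^kf\|=\|f\|$. This proves the claim when $N\le n+1$.

Let $N>n+1$ and $d(z):=\det(I-zA)$. We show that
$$\|sf\|^2\ge\|s\|^2\|f\|^2\qquad\text{whenever }s=d\,s_1,\quad\deg s_1<N-n.\tag{10}$$
These $s$ form a subspace of dimension $N-n$. By the min-max principle, (10) implies that at least $N-n$ eigenvalues of the form are at least $\|f\|^2$. The largest eigenvalue is then at most $N\|f\|^2-(N-n-1)\|f\|^2$, as claimed.

To prove (10), note that $[f_0,\dots,f_{N-1}]$ is orthogonal to the left kernel of $\mathcal O_N$. Hence there is $x_0\in\mathbb C^n$ with $f_k=(CA^kx_0)^*$ for $k<N$. The rational row
$$\psi(z):=x_0^*(I-zA^\top)^{-1}C^\top$$
therefore has the same first $N$ Taylor coefficients as $f$.

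For $j\ge1$, the coefficient of $z^j$ in the trigonometric polynomial $f(z)f(z)^*$, $|z|=1$, is
$$\theta_j=\sum_{k=0}^{N-j}f_{k+j}f_k^*=\sum_{k=0}^{N-j}f_{k+j}CA^kx_0 .$$
On the unit circle, away from the eigenvalues of $A$, we have $\psi(z)^*=zC(zI-A)^{-1}x_0$. Thus (9) gives $f\psi^*=\sum_{j\ge1}\theta_jz^j$, and so
$$ff^*=\|f\|^2+2\operatorname{Re}(f\psi^*).$$
For $s$ as in (10), $s\psi$ is a polynomial of degree less than $N$, because $d\psi$ is a polynomial of degree less than $n$. Multiplying by $|s|^2$ and integrating yields
$$\|sf\|^2=\|s\|^2\|f\|^2+2\operatorname{Re}\langle sf,s\psi\rangle .$$
The first $N$ coefficients of $sf$ and $s\psi$ agree, so $\langle sf,s\psi\rangle=\|s\psi\|^2\ge0$. This proves (10). ∎

**Lemma 3.** *If $m=0$ and $N\ge l$, then $\rho_N^{2N}\le n/(n+2)$.*

*Proof.* Take $\lambda$ and $v$ as in (8), with $\|v\|=1$, and put $f:=(z-\lambda)v\in\mathcal M_{N+1}$. Since $zv=f+\lambda v$ and $f\perp v$, we have $\|f\|^2=1-|\lambda|^2$. This identity is standard for orthogonal polynomials [13, Section 1.7].

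Choose $s(z):=\sum_{k=0}^{N-1}\lambda^{N-1-k}z^k$. Then $\|s\|^2\|f\|^2=1-|\lambda|^{2N}$. Also $sf=(z^N-\lambda^N)v$ and $\deg v<N$, so $\|sf\|^2=1+|\lambda|^{2N}$. Lemma 2 gives
$$1+|\lambda|^{2N}\le(n+1)(1-|\lambda|^{2N}),$$
which rearranges to the claim. ∎

### B. General Case

To eliminate the inputs, consider the Riccati equation
$$\begin{gathered}P=APA^\top+BB^\top-K\Lambda K^\top,\\ \Lambda:=I+DD^\top+CPC^\top,\qquad K:=(APC^\top+BD^\top)\Lambda^{-1}.\end{gathered}\tag{11}$$
It describes the steady-state Kalman filter of (1) when $u$ and $y$ are measured in independent white noises of unit covariance.

We use the following result of de Souza, Gevers, and Goodwin [14]. Since $(C,A)$ is detectable, (11) has a unique solution $P\succeq0$ for which
$$F:=A-KC$$
satisfies $\rho(F)\le1$. Moreover, $\rho(F)<1$ if and only if $(A,B)$ has no uncontrollable mode on the unit circle. To remove the cross term before applying [14], replace $A$ by $A-BD^\top(I+DD^\top)^{-1}C$ and $BB^\top$ by $B(I+D^\top D)^{-1}B^\top$. This preserves observability, the uncontrollable modes, and $F$.

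**Lemma 4.** *The autonomous system*
$$\bar x(t+1)=F\bar x(t),\qquad\bar y(t)=\bar C\bar x(t),\qquad\bar C:=\Lambda^{-1/2}C,\tag{12}$$
*is observable with lag $l$. For every $N\ge l$, the matrices $T_N$ of (1) and (12) are orthogonally similar.*

The proof, which uses a normalized coprime factorization, is given in the Appendix.

**Theorem 1.** *Under Assumption 1, the joint predictor (7) satisfies*
$$\det\alpha(z)=\mathsf C^\star(z)\det(zI-A),\qquad\beta(z)=\alpha(z)\big(C(zI-A)^{-1}B+D\big)$$
*for a unique monic polynomial $\mathsf C^\star$ of degree $pN-n$. Every root $\lambda$ of $\mathsf C^\star$ satisfies*
$$|\lambda|\le\min\left\{\cos\frac\pi{N+1},\ \left(\frac n{n+2}\right)^{1/(2N)}\right\}<1.\tag{13}$$

*Proof.* Proposition 1 and Lemma 1 give the identities, with $\mathsf C^\star(z)=\det(zI-T_N)$. Taking $\xi$ to be a left eigenvector in Lemma 1 gives the cosine bound. By Lemma 4, the roots are also the non-minimal modes of (12), which has order $n$. Lemma 3 gives the other bound. ∎

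Since $\log(1+2/n)\ge2/(n+1)$, the second bound implies $|\lambda|\le e^{-1/((n+1)N)}$. For fixed $n$, it is the stronger of the two once $N$ is large.

**Remark 1.** Under the assumptions of [6], the data of each output satisfy (2) for the subsystem observable from that output [6, Lemma 5]. Applying Theorem 1 with $p=1$ to each such subsystem recovers [6, Theorem 1] and adds the margin (13). ∎

The following proposition shows in which senses (13) cannot be improved.

**Proposition 2.** *In 1) and 2), fix $N\ge2$, $m$, and $p$, and consider systems with lag at most $N$.*

1. *For each $n$ with $N-1\le n\le pN-1$, some system of order $n$ has $\rho_N=\cos\frac\pi{N+1}$.*
2. *If $p\ge2$, the numbers that occur as non-minimal modes of (7), over all such systems, form exactly the closed disk $|\lambda|\le\cos\frac\pi{N+1}$.*
3. *For each $n$, some fixed system of order $n$ has $1-\rho_N=O(1/N)$ as $N\to\infty$.*

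*Proof.* In all constructions, $B=0$ and $D=0$. Let $e_i$ be the row that selects $y_i$ from $w$. Put $\vartheta:=\pi/(N+1)$ and
$$a(z):=\sum_{k=0}^{N-1}\sin((k+1)\vartheta)z^k=\frac{(1+z^{N+1})\sin\vartheta}{1-2z\cos\vartheta+z^2}.$$
Its coefficients form a leading eigenvector of the tridiagonal matrix in the proof of Lemma 1. Thus $\langle za,a\rangle=\|a\|^2\cos\vartheta$.

1\) Impose $a(\sigma)y_1=0$, and $\sigma^{n_i}y_i=0$ for $i\ge2$, where $0\le n_i\le N$ and $\sum_{i\ge2}n_i=n-N+1$. Then $\mathcal M_N$ is spanned by $v=ae_1$ and by polynomials involving only the other outputs. Hence (8) holds with $\lambda=\cos\vartheta$.

2\) As $b$ runs along the segment from $z^{N-1}$ to $a$, its degree stays $N-1$, and $\langle zb,b\rangle/\|b\|^2$ moves continuously from $0$ to $\cos\vartheta$. Replacing $b(z)$ by $b(\bar\omega z)$, with $|\omega|=1$, multiplies this quotient by $\omega$. So any $\lambda$ in the disk is the quotient of some complex $b$ of degree $N-1$.

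The equations $b(\sigma)(y_1+\mathrm iy_2)=0$ and $y_i=0$ for $i\ge3$ define a real system of order $2(N-1)$ and lag $N-1$. Its space $\mathcal M_N$ is spanned by $v=b\,(e_1+\mathrm ie_2)$, the coefficientwise conjugate of $v$, and polynomials involving only the other outputs. The rows $e_1\pm\mathrm ie_2$ are orthogonal, so (8) holds. Theorem 1 excludes all points outside the disk.

3\) For $y(t+1)=y(t)$, the predictor has $\alpha(z)=z^N-N^{-1}\sum_{k<N}z^k$. Hence
$$\alpha(e^{\zeta/N})\longrightarrow e^\zeta-\frac{e^\zeta-1}{\zeta}$$
locally uniformly. The nonzero zeros of the limit are those of $e^{-\zeta}-1+\zeta$, and there are infinitely many by Hadamard's factorization theorem. Fix one, say $\zeta_0$. By Hurwitz's theorem, $\alpha$ has roots $e^{\zeta_N/N}$ with $\zeta_N\to\zeta_0$. For large $N$ these differ from the system pole $1$, and their modulus is $1-O(1/N)$.

For general $n$, use $y(t+n)=y(t+n-1)$. Its annihilators are $z^{n-1}$ times those above, so its $T_N$ equals the previous $T_{N-n+1}$. ∎

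The poles of the systems in 1) lie in the closed unit disk, and $\rho_N$ is continuous in the system matrices while $\operatorname{rank}\mathcal O_N=n$. For $m\ge1$, the cosine bound is therefore also the supremum over stable, controllable systems. We do not claim that the constant $n/(n+2)$ is optimal.

### C. Implications for Data-Driven Modeling and Control

Theorem 1 controls how the model forgets an inconsistent initial window.

**Corollary 1.** *Let Assumption 1 hold, and use the joint predictor.*

1. *For any initial window and any input, the distance from the solution of (4) to $\mathcal B_N$ is nonincreasing. After $t\ge1$ steps, it is at most $2\cos^t\frac\pi{N+1}$ times its initial value.*
2. *When (3) is run recursively with the true inputs, the prediction error tends to zero for every initial output history if and only if $\rho(A)<1$.*

*Proof.* The distance is $\|Z^\top\chi(t)\|$, and (5) gives $Z^\top\chi(t+1)=T_NZ^\top\chi(t)$. The numerical radius $\nu(X):=\max_{\|\xi\|=1}|\xi X\xi^*|$ satisfies $\|X^t\|\le2\nu(X^t)\le2\nu(X)^t$ by Berger's power inequality [16]. Lemma 1 now gives 1). The prediction error $e$ obeys $\alpha(\sigma)e=0$, so Theorem 1 gives 2). ∎

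The stabilizability statement of [6, Proposition 2] now extends to any number of outputs.

**Proposition 3.** *Under Assumption 1, the pair $(\mathbf A,\mathbf B)$ of the joint predictor is stabilizable if and only if $(A,B)$ is, and $(\mathbf C,\mathbf A)$ is detectable. If $\rho(\mathbf A+\mathbf{BK})<1$, then $u(t)=\mathbf K\chi(t)$ stabilizes (1).*

*Proof.* The first claim follows from Proposition 1 and Theorem 1. The matrix $\mathbf A-E_y\mathbf C=S$ is nilpotent, which gives detectability. For $t\ge N$, the measured window obeys (4) and determines $x(t)$ linearly, which gives the last claim. ∎

A prescribed margin can be obtained by rescaling the rows of $\mathrm H$, without knowing $n$.

**Corollary 2.** *Let Assumption 1 hold, let $\gamma>0$, and put $\Omega:=\operatorname{diag}(\gamma^NI_q,\dots,\gamma I_q,I_m)$. Then $Y_{\rm f}(\Omega\mathrm H)^\dagger\Omega$ is an exact predictor. Its non-minimal modes have modulus at most $\gamma$ times the minimum in (13).*

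*Proof.* If $w(k)$ is a trajectory of (1), then $\gamma^{N-k}w(k)$ is a trajectory of $(A/\gamma,B/\gamma,C,D)$. Thus $(\Omega\mathrm H,Y_{\rm f})$ are data of the latter system and satisfy (2). Let $\tilde\alpha$ belong to their joint predictor. The stated predictor solves $Y_{\rm f}=[\mathbf C,\mathbf D]\mathrm H$ and has $\alpha(z)=\gamma^N\tilde\alpha(z/\gamma)$. Apply Theorem 1 to $\tilde\alpha$. ∎

**Remark 2.** Suppose that data satisfying Assumption 1 are perturbed. Truncate the Moore–Penrose inverse at a fixed positive tolerance below the smallest nonzero singular value of $\mathrm H$. The proof of [6, Proposition 3] shows, without using $p=1$, that the resulting predictor tends to (7) as the perturbation vanishes. By continuity of roots, the perturbed non-minimal modes of the joint predictor remain stable under sufficiently small noise. ∎

## V. Effect of Long Horizons on Non-Minimal Modes

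The bounds in (13) cover all systems at once and tend to one as $N$ grows. We now determine the limit of $\rho_N$ for a fixed system.

By Lemma 4, it suffices to treat autonomous systems with $r:=\rho(A)\le1$. For these, $\mathbf C=CA^N\mathcal O_N^\dagger$. Put $\eta_N:=\|\mathbf C\|_{\rm F}$, and let $\tau_k$ be the sum of the $k$-th powers of all $pN$ roots of $\det\alpha$. We show that $\eta_N$ is small, which forces the $\tau_k$ to be small. The non-minimal modes must then be large enough to cancel the contribution of the system poles.

**Lemma 5.** *Let $m=0$ and $0<r\le1$. There is $c>0$, depending only on $(A,C)$, such that for all $N\ge n$,*
$$\eta_N\le cN^{n-1}r^N,\qquad\eta_N^2\le c\,r^N/N.\tag{14}$$

*Proof.* The first inequality follows from $\|\mathcal O_N^\dagger\|\le\|\mathcal O_l^\dagger\|$ and $\|A^N\|=O(N^{n-1}r^N)$. If $r<1$, it implies the second after enlarging $c$.

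Let $r=1$, let $\kappa_1,\dots,\kappa_n$ be the eigenvalues of $A$, and put $b:=\lfloor N/n\rfloor\ge N/(2n)$. Define
$$\phi(z):=z^{N-nb}\prod_{i=1}^n\Big(z^b-\frac1b\sum_{j=1}^b\kappa_i^jz^{b-j}\Big).$$
This is a real monic polynomial of degree $N$. Its $i$-th factor vanishes at $\kappa_i$, so $\phi(A)=0$ by the Cayley–Hamilton theorem. Hence $\phi(\sigma)y=0$ defines an exact predictor.

Each factor differs from $z^b$ by at most $b^{-1/2}$ in norm and has modulus at most $2$ on the unit circle. Replacing the factors by $z^b$ one at a time gives $\|\phi-z^N\|\le2^nb^{-1/2}$. By minimality of the joint predictor, $\eta_N^2\le p4^n/b\le2np4^n/N$. ∎

**Lemma 6.** *Let $m=0$ and $N\ge l$. If $1\le M\le N$ and $M\eta_N^2\le1/4$, then*
$$\sum_{k=1}^M\frac{|\tau_k|^2}{k^2}\le4p\,\eta_N^2.\tag{15}$$

*Proof.* Put $g(z):=\sum_{j=1}^N\alpha_{N-j}z^j$. Since $\det(I-g(z))=z^{pN}\det\alpha(1/z)$, we have near zero
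$$-\log\det(I-g(z))=\sum_{k\ge1}\tau_kz^k/k .$$
Let $g_M$ be the truncation of $g$ to degree $M$. By the Cauchy–Schwarz inequality, $\|g_M(z)\|_{\rm F}\le\sqrt M\eta_N\le1/2$ for $|z|\le1$. Thus
$$\varphi(z):=\sum_{i\ge1}\frac{\operatorname{tr}(g_M(z)^i)}i=-\log\det(I-g_M(z))$$
is analytic on the closed disk, where $|\varphi|\le2\sqrt p\,\|g_M\|_{\rm F}$. Its Taylor coefficients of orders $k\le M$ are $\tau_k/k$. Parseval's identity gives (15). ∎

**Theorem 2.** *For a fixed system (1), let $\rho_N$ be the largest modulus of the non-minimal modes of (7), with data satisfying Assumption 1 at each horizon $N\ge l$. With $F$ defined by (11),*
$$\rho_N=\rho(F)+O\!\left(\frac{\log N}N\right)\qquad\text{as }N\to\infty,\tag{16}$$
*where the implied constant depends on the system. In particular, $\sup_{N\ge l}\rho_N<1$ if and only if $(A,B)$ has no uncontrollable mode on the unit circle.*

*Proof.* To prove (16), use Lemma 4 to replace (1) by (12), and rename $(F,\bar C)$ as $(A,C)$. If $r=0$, then $\mathbf C=0$ and $\rho_N=0$ for $N\ge n$. Assume from now on that $r>0$.

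For the upper bound, let $\lambda$ be a non-minimal mode. The matrix $\alpha(\lambda)$ is singular and $|\lambda|<1$, so
$$|\lambda|^N\le\sum_{k<N}\|\alpha_k\|\le\sqrt N\eta_N\le cN^nr^N .$$
Hence $\rho_N\le r(cN^n)^{1/N}$.

For the lower bound, put $\epsilon:=\min\{1/2,\,1/(64pc)\}$ and $M:=2\lfloor\epsilon N/2\rfloor$, and let $N$ be large. By (14), $M\eta_N^2\le\epsilon c\le1/4$, so Lemma 6 applies. Since $2M\le N$,
$$\sum_{M/2<k\le M}r^{-2k}|\tau_k|^2\le r^{-2M}M^2\cdot\frac{4pc\,r^N}N\le\frac M{16}.$$

On the other hand, $r^{-k}\operatorname{tr}A^k=\sum_j\nu_j\omega_j^k+o(1)$, where the $r\omega_j$ are the distinct eigenvalues of modulus $r$ and the $\nu_j$ are their multiplicities. Averages of $(\omega_i\bar\omega_j)^k$ tend to zero for $i\ne j$. Therefore
$$\frac2M\sum_{M/2<k\le M}r^{-2k}|\operatorname{tr}A^k|^2\longrightarrow\sum_j\nu_j^2\ge1,$$
and the sum over $k$ is at least $M/4$ for large $N$.

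By (6), $\operatorname{tr}T_N^k=\tau_k-\operatorname{tr}A^k$. The triangle inequality in $\ell^2$ gives
$$\sum_{M/2<k\le M}r^{-2k}|\operatorname{tr}T_N^k|^2\ge\Big(\frac{\sqrt M}2-\frac{\sqrt M}4\Big)^2=\frac M{16}.$$
So some $k>M/2$ satisfies $r^k/4\le|\operatorname{tr}T_N^k|\le pN\rho_N^k$. It follows that $\rho_N\ge r(4pN)^{-2/M}$. Together with the upper bound, this proves (16).

Each $\rho_N$ is less than one by Theorem 1. Hence $\sup_N\rho_N<1$ exactly when $\rho(F)<1$. The criterion stated after (11), applied to the original system, completes the proof. ∎

Every controllable system thus has a stability margin that is uniform in the horizon. For the example of Section III, (11) gives $P=(5+\sqrt{33})/4$, and $\rho_N\to(7-\sqrt{33})/4\approx0.314$.

When $0<\rho(F)<1$, the limit is approached by a positive fraction of the modes. The next result is a multi-output counterpart of the single limiting circle in [9], [10].

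**Proposition 4.** *In the setting of Theorem 2, suppose that $0<\rho(F)<1$. Every weak limit point of the empirical distributions of the non-minimal modes is the average of the uniform distributions on $p$ circles centered at zero. Their radii satisfy $\rho(F)=r_1\ge\dots\ge r_p\ge0$, where radius zero means a point mass.*

*Proof.* Reduce to (12) as before, and put $d(z):=\det(I-zA)$. We have $\alpha_k=CA^N(\mathcal O_N^\top\mathcal O_N)^{-1}(A^\top)^kC^\top$. Summing the geometric series gives
$$d(z)\alpha(z)=z^N\Gamma_N(z)+\Delta_N(z),$$
where $\Gamma_N$ and $\Delta_N$ have degree at most $n$, $\Gamma_N\to dI_p$, and the coefficients of $\Delta_N$ are $O(\|A^N\|)$. By multilinearity of the determinant,
$$d^p\det\alpha=\sum_{k=0}^pz^{kN}Q_{k,N},$$
with $\deg Q_{k,N}\le pn$, $Q_{p,N}\to d^p$, and $\|Q_{k,N}\|=O(\|A^N\|^{p-k})$.

From any subsequence, extract one along which $\|Q_{k,N}\|^{1/N}\to c_k$ for each $k$, and $Q_{k,N}/\|Q_{k,N}\|$ converges whenever $c_k>0$. Then $c_p=1$ and $c_k\le r^{p-k}$. The function $U(z):=\log\max_kc_k|z|^k$ is convex and piecewise linear in $\log|z|$, with slopes in $\{0,\dots,p\}$, and equals $p\log|z|$ for $|z|\ge r$. Hence
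$$U(z)=\sum_{j=1}^p\log\max\{|z|,r_j\}\qquad\text{for some }r\ge r_1\ge\dots\ge r_p\ge0.$$

Outside these circles and a finite set, a single term of the expansion dominates. There, $N^{-1}\log|d^p\det\alpha|\to U$. These functions are subharmonic and locally uniformly bounded above, so convergence almost everywhere implies convergence in $L^1_{\rm loc}$ [17, Theorem 4.1.9]. Taking Laplacians gives the stated distribution, because only $O(1)$ zeros of $d^p\det\alpha$ are not non-minimal modes.

Finally, suppose that $r_1<r$, and let $\kappa$ be an eigenvalue of $A$ of modulus $r$. The term $k=p$ dominates at $\kappa$, so
$$0=\kappa^{-pN}d(\kappa)^p\det\alpha(\kappa)\longrightarrow d(\kappa)^p .$$
But $d(\kappa)\ne0$ because $r<1$. Thus $r_1=r$. ∎

## VI. Conclusions

For noise-free data satisfying the rank condition, the joint Moore–Penrose predictor has stable non-minimal modes, with the explicit margin (13), at every horizon no shorter than the lag. Its extended representation can therefore be used for feedback design on any stabilizable multi-output system without order reduction. For long horizons, the largest modulus of these modes approaches the spectral radius of the Kalman filter (11).

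The analysis does not determine the inner radii in Proposition 4. It also treats noise only by continuity at a fixed horizon, and an explicit noise threshold for the joint predictor would be a useful next step.

## Appendix: Proof of Lemma 4

Output injection and invertible output scaling leave $\ker\mathcal O_k$ unchanged for every $k$. Hence (12) is observable with lag $l$. Let $\bar{\mathcal M}_k$ denote its spaces of annihilators. For $N\ge l$, both $\bar{\mathcal M}_N$ and $\mathcal M_N$ have dimension $pN-n$.

Define
$$L:=[B-KD,\ K],\qquad J:=\Lambda^{-1/2}[-D,\ I_p],\qquad G(z):=J-\bar C(zI-F)^{-1}L .$$
Every trajectory of (1) satisfies $(\sigma I-F)x=Lw$ and $\bar Cx=Jw$. When $F$ is stable, $G$ is the familiar normalized left coprime factorization [15]. We verify the normalization directly, since $F$ may have eigenvalues on the unit circle.

Expanding and using (11) gives
$$\begin{aligned}FPF^\top+LL^\top&=APA^\top+BB^\top-K\Lambda K^\top=P,\\ LJ^\top&=\big(K(I+DD^\top)-BD^\top\big)\Lambda^{-1/2}=FP\bar C^\top,\\ JJ^\top+\bar CP\bar C^\top&=I_p .\end{aligned}\tag{17}$$
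Let $|z|=1$, with $z$ not an eigenvalue of $F$, and put $X:=(zI-F)^{-1}$. We have
$$P-FPF^\top=(zI-F)P(zI-F)^*+(zI-F)PF^\top+FP(zI-F)^*,$$
so the first line of (17) yields $XLL^\top X^*=P+PF^\top X^*+XFP$. The other two lines then give
$$GG^*=JJ^\top+\bar C\big(XLL^\top X^*-XFP-PF^\top X^*\big)\bar C^\top=I_p .\tag{18}$$

Now take $v\in\bar{\mathcal M}_N$. By (9), applied to (12), $e(z):=v(z)\bar C(zI-F)^{-1}$ is a polynomial of lower degree than $v$. Thus $vG=vJ-eL$ is a polynomial of degree less than $N$. Along every trajectory of (1),
$$(vG)(\sigma)w=v(\sigma)\bar Cx-e(\sigma)(\sigma I-F)x=0,$$
so $vG\in\mathcal M_N$. By (18), for all $v,v'\in\bar{\mathcal M}_N$,
$$\langle vG,v'G\rangle=\langle v,v'\rangle,\qquad\langle zvG,v'G\rangle=\langle zv,v'\rangle .$$
Since the dimensions agree, $v\mapsto vG$ carries a real orthonormal basis of $\bar{\mathcal M}_N$ to one of $\mathcal M_N$. By Lemma 1, the two matrices $T_N$ coincide in these bases. ∎
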